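\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{Ohta--Kawasaki energy for amphiphiles in oil and water:\\ swollen micelles are the ground states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the amphiphiles of the degenerate Ohta--Kawasaki model do when oil is available as well as water. Let $\zeta$ be the head-to-tail volume ratio and $\zeta_*=18+9\sqrt6\approx40.05$. For every $\zeta\in[1/\zeta_*,\zeta_*]$ we determine the least energy per unit mass in three dimensions and all configurations attaining it, without assuming any symmetry. They consist of equal spherical droplets of oil in water if $\zeta>1$, and of water in oil if $\zeta<1$. The droplet radius diverges at $\zeta=1$, and the solvent core vanishes at both ends of the interval. We also prove that the screened Coulomb energy of any set, divided by that of a ball, is nondecreasing in $\zeta$. As a consequence, the ground state energy conjectured by Du, Scott and Xu for the model without oil is correct for all $\zeta\ge\zeta_*$.
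\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

The most familiar use of an amphiphile is to dissolve oil in water. A layer of molecules settles between the two liquids, tails in the oil and heads in the water, and may close up into small droplets called swollen micelles. Such a dispersion, when stable, is a microemulsion. According to the geometric form of Bancroft's rule, the liquid that ends up outside the droplets is the one on the bulkier side of the molecule.

Du, Scott and Xu \cite{DSX} studied a model of amphiphiles in water alone. The tails occupy $U\subset\R^3$ and the heads occupy a disjoint set $V$, with $|U|=m$ and $|V|=\zeta m$. The energy is $\Per U+\gamma N(U,V)$, where $\gamma>0$ and
\[
N(U,V)=\frac12\int_{\R^3}|\nabla\phi|^2,\qquad -\Delta\phi=\bm1_U-\frac{\bm1_V}{\zeta},\qquad \phi(\infty)=0 .
\]
The heads mix with water, so the boundary between those two phases is free of cost. By letting $\zeta$ vary, they found that bilayers, cylindrical micelles and spherical micelles take turns as the best of their candidates.

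The model has room for a second solvent. Let oil be to the tails what water is to the heads: an uncharged phase $O$ whose boundary with $U$ costs nothing. This gives
\begin{equation}\label{energy}
E(U,V,O)=\Per(U\cup O)+\gamma N(U,V),
\end{equation}
which has no new parameter and is the energy of \cite{DSX} when $O=\varnothing$. We call $(U,V,O)$ \emph{admissible} if the three sets are measurable and pairwise disjoint, $U$ and $V$ are bounded, $|V|=\zeta|U|>0$, and $U\cup O$ has finite perimeter and is either bounded or has bounded complement. Thus either solvent may extend to infinity. Sets are identified up to null sets.

Our question is whether these amphiphiles work as a detergent. \emph{If they may take up as much oil and water as they like, how much do they take, and what do they build with it?}

\subsection{Results in the existing literature}

We know of no earlier study of \eqref{energy} with $O\ne\varnothing$. In physics, swollen micelles in equilibrium with excess oil are predicted by comparing a few shapes within a curvature expansion of the energy \cite{ST,WS}.

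For $O=\varnothing$ and $\zeta>2(\sqrt2-1)$, it is conjectured in \cite[Section 2.3]{DSX} that $\inf E/m\to c(\zeta)\sqrt[3]\gamma$ as $m\to\infty$. Here $c(\zeta)$ is the explicit value for a flat bilayer up to $\zeta_1\approx1.82$, for a cylindrical micelle up to $\zeta_2\approx3.65$, and for a spherical micelle beyond. The closest rigorous results concern two regimes.

\subsubsection*{The case of $\zeta$ equal or close to $1$}

For $\zeta=1$, van Gennip and Peletier \cite{vGP} obtained energy bounds linear in $m$, and Bonacini and Kn\"upfer \cite{BK} proved existence and regularity of minimizers. The best $V$ for a given $U$ solves an obstacle problem \cite{BKR}. For the periodic Ohta--Kawasaki energy, which has no solvent, Reggiani recently proved that lamellae are optimal at equal volume fractions in every dimension, and in a non-explicit neighborhood of equal fractions in dimensions $2$ to $7$ \cite{R1,R2}.

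\subsubsection*{The case of $\zeta=\infty$}

This is the liquid drop model. Chodosh and Gianocca \cite{CG} classified its minimizers. In particular, a ball minimizes its energy per unit mass.

\subsection{Our contributions}

Let $\zeta_*=18+9\sqrt6$. For $1\le\zeta\le\zeta_*$ we prove that every admissible triple satisfies the sharp inequality
\begin{equation}\label{main}
2N(U,V)\,\Per(U\cup O)^2\ \ge\ Q_*(\zeta)\,|U|^3,
\end{equation}
where $Q_*(\zeta)=\min_{0\le q\le1}Q(\zeta,q)$ and
\begin{equation}\label{Q}
Q(\zeta,q)=\int_0^1(1-t)^2\Big((1-qt)^{-4/3}+\zeta(1+\zeta qt)^{-4/3}\Big)dt .
\end{equation}
For $\zeta>1$, equality holds exactly for unions of equal swollen micelles in which the tails make up the minimizing fraction $q$ of each droplet. Exchanging tails with heads and oil with water covers $1/\zeta_*\le\zeta<1$. This answers the question, and proves Bancroft's rule for the model, for all head-to-tail ratios between about $1:40$ and $40:1$ (Theorem \ref{thm oil}).

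At $\zeta_*$ the optimal droplet has no oil left. From there a monotonicity principle (Proposition \ref{monotone}) takes over, and shows that spherical micelles are the ground states of the original model for every $\zeta\ge\zeta_*$ (Theorem \ref{thm dry}).

To prove \eqref{main}, we eliminate $U$ and $V$ through a double obstacle problem, so that only the hydrophobic region $U\cup O$ remains. We then choose a worst counterexample among all such regions, all sizes of a periodic box, and \emph{all values of $\zeta$ at once}. Each of the three choices yields an optimality condition. Together they reduce the problem to a one-dimensional estimate along normal rays, and in the end to the sign of one coefficient of a quadratic polynomial.

Several ingredients are borrowed. Transplanting a radial function along the distance to a boundary is the classical method of parallels \cite{PW}, recently applied to a planar liquid drop model by Muratov \cite{Mu}. The comparison of Jacobians along normal rays is that of Heintze and Karcher \cite{HK}. Combining the Euler--Lagrange equation with a dilation identity is central to \cite{CR,CG}. The monotonicity principle uses Weinberger's subharmonic function \cite{We} and the mean value inequality of quadrature domains \cite{Sa}.

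In Section \ref{sec radial} we describe the radial candidates and state the theorems. Section \ref{sec obstacle} contains the reformulation, and Section \ref{sec proof} the proof of the sharp inequality. Section \ref{sec mono} treats $\zeta\ge\zeta_*$, and Section \ref{sec disc} lists what remains open. The explicit calculations are collected in Appendices \ref{app A} and \ref{app B}. No proof relies on numerical computation.

\section{Radially symmetric candidates}\label{sec radial}

\subsection{Swollen micelle candidates}

\begin{definition}
Given $R>0$ and $q\in(0,1]$, let
\begin{equation}\label{xy}
x=\sqrt[3]{1-q},\qquad y=\sqrt[3]{1+\zeta q}.
\end{equation}
The \emph{swollen micelle} with radius $R$ and tail fraction $q$ is
\[
O=B(xR),\qquad U=B(R)\setminus B(xR),\qquad V=B(yR)\setminus B(R),
\]
where the balls are concentric. For $q=1$ it is the spherical micelle of \cite{DSX}.
\end{definition}

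\begin{proposition}\label{radial}
Let $\zeta\ge1$ and $\Theta(r)=r^2(5+2r-r^2)/(r^2+r+1)^2$.
\begin{enumerate}
\item A swollen micelle satisfies $2N\Per(U\cup O)^2=Q(\zeta,q)|U|^3$.
\item $Q(\zeta,\cdot)$ has a unique minimizer $q(\zeta)$ in $[0,1]$. We have $q(\zeta)=0$ only for $\zeta=1$, and $q(\zeta)=1$ exactly for $\zeta\ge\zeta_*$.
\item For $1<\zeta\le\zeta_*$ the minimizer satisfies $\partial_qQ=0$ and
\begin{equation}\label{curve}
\Theta(x)=\Theta(y),\qquad y\le1+\sqrt6,\qquad xy\le1 .
\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app A}.

\subsection{Optimality among all configurations}

The \emph{inverse} of an admissible triple is obtained by exchanging $U$ with $V$ and oil with water. It is admissible for the ratio $1/\zeta$. Inversion preserves the perimeter, multiplies the mass of the tails by $\zeta$, and multiplies $N$ by $\zeta^2$. We therefore set $Q_*(\zeta)=\zeta Q_*(1/\zeta)$ for $\zeta<1$, which makes \eqref{main} invariant under inversion. Let
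\[
c_*(\zeta)=\tfrac32\sqrt[3]{Q_*(\zeta)} .
\]

\begin{theorem}\label{thm oil}
Let $1/\zeta_*\le\zeta\le\zeta_*$. Every admissible triple satisfies \eqref{main}, and hence
\begin{equation}\label{main energy}
E(U,V,O)\ge c_*(\zeta)\sqrt[3]\gamma\;|U| .
\end{equation}
Both constants are sharp, and the cases of equality are as follows.
\begin{enumerate}
\item If $\zeta>1$, equality holds in \eqref{main} if and only if $(U,V,O)$ is a finite union of non-overlapping swollen micelles with tail fraction $q(\zeta)$ and a common radius $R$. Equality holds in \eqref{main energy} if and only if, in addition,
\begin{equation}\label{radius}
R=\frac{3}{q(\zeta)\sqrt[3]{\gamma Q_*(\zeta)}} .
\end{equation}
\item If $\zeta<1$, the cases of equality are the inverses of those for the parameters $1/\zeta$ and $\gamma/\zeta^2$.
\item If $\zeta=1$, both inequalities are strict.
\end{enumerate}
\end{theorem}

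\begin{theorem}\label{thm dry}
Let $\zeta\ge\zeta_*$ and $O=\varnothing$. Then \eqref{main} and \eqref{main energy} hold, with
\[
c_*(\zeta)=c(\zeta)=\frac92\sqrt[3]{\frac{(\zeta+1)\big(2\zeta+3-3(\zeta+1)^{2/3}\big)}{15\,\zeta^2}} .
\]
Equality holds in \eqref{main energy} exactly for finite unions of non-overlapping spherical micelles of radius \eqref{radius}. In particular, $\inf E/m\to c(\zeta)\sqrt[3]\gamma$ as $m\to\infty$.
\end{theorem}

Inequality \eqref{main energy} follows from \eqref{main} because
\begin{equation}\label{amgm}
P+\gamma N\ge\tfrac32\sqrt[3]{2\gamma NP^2},\qquad\text{with equality if and only if } P=2\gamma N .
\end{equation}
For the optimal micelles the last condition is \eqref{radius}. A swollen micelle is neutral and creates no field outside $B(yR)$, so non-overlapping copies do not interact. This proves the ``if'' parts of both theorems. Letting $q\to0$ gives sharpness at $\zeta=1$. Any large mass can be matched by slightly dilating a suitable number of copies, which gives the upper bound for the limit in Theorem \ref{thm dry}.

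\begin{remark}\ 
\begin{enumerate}
\item Expanding \eqref{Q} gives $q(\zeta)=\frac{15}{14}(\zeta-1)+O\big((\zeta-1)^2\big)$ as $\zeta\downarrow1$. The droplet radius therefore behaves like $\frac{14}{5}\sqrt[3]{3/(2\gamma)}\,/\,|\zeta-1|$ on both sides of the phase inversion at $\zeta=1$.
\item Let $1<\zeta\le\zeta_*$ and prescribe $|O|=\omega m$ with $\omega\ge1/q(\zeta)-1$. Then $\inf E/m\to c_*(\zeta)\sqrt[3]\gamma$ as $m\to\infty$, since the surplus oil can be put into one ball at a cost $O(m^{2/3})$. Nothing is gained by dispersing more oil. This is what physicists call emulsification failure \cite{ST}.
\item Theorem \ref{thm oil} also bounds the model without oil from below. Table \ref{table} compares this bound with the conjectured value. The gap is about $2.1\%$ at $\zeta_1$ and $1.5\%$ at $\zeta_2$.
\end{enumerate}
\end{remark}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
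\toprule
relative core radius $x$ & 1 & 0.8 & 0.6 & 0.3 & 0\\
head-to-tail ratio $\zeta$ & 1 & 1.84 & 3.80 & 14.4 & 40.05\\
oil uptake $|O|/|U|$ & $\infty$ & 1.05 & 0.28 & 0.03 & 0\\
$c_*(\zeta)$, with oil & 1.310 & 1.441 & 1.586 & 1.813 & 1.946\\
$c(\zeta)$, conjectured without oil & 1.310 & 1.471 & 1.609 & 1.814 & 1.946\\
\bottomrule
\end{tabular}
\caption{Rounded values along the optimal branch.}\label{table}
\end{table}

\section{Obstacle problem reformulation}\label{sec obstacle}

By inversion, it suffices to prove Theorem \ref{thm oil} for $1\le\zeta\le\zeta_*$. We assume this in Sections \ref{sec obstacle} and \ref{sec proof}, and write $P$ for the perimeter of the hydrophobic region. Define
\[
\sigma=\sigma(\zeta)=\sqrt{\frac{8}{27\,Q_*(\zeta)}},\qquad \beta=1+\frac1\zeta,\qquad \alpha=\frac{2\sigma}{\beta},\qquad w=\frac32\sigma .
\]
The maximum of $(|U|-N)/P$ over the dilations of a triple is $\sqrt{4|U|^3/(27NP^2)}$, and it is attained when $|U|=3N$. At that scale, \eqref{main} is equivalent to
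\begin{equation}\label{linear}
|U|-N(U,V)\le\sigma P,
\end{equation}
with the same cases of equality.

\subsection{The reference profile}\label{sec profile}

For $\zeta>1$, take the swollen micelle with tail fraction $q=q(\zeta)$, scaled so that equality holds in \eqref{linear}. Then $|U|=wP$ and $2N=\sigma P$. Let $h=1/R$, and let $L$ and $\ell$ be the thicknesses of the head and tail layers, so that $y=1+hL$ and $x=1-h\ell$. Let $p$ be the value of the potential on the sphere of radius $R$.

By Proposition \ref{radial}(iii), this micelle is stationary for $|U|-N-\sigma P$ among swollen micelles. Its potential vanishes on the outer sphere. Varying the volume of the core at fixed $R$ therefore shows that the potential equals $1$ in the closed core. Varying $R$ with the core fixed gives
\begin{equation}\label{EL0}
2\sigma h+\beta p=1 .
\end{equation}
At distance $t$ from the sphere of radius $R$, the potential is $f_+(t)$ on the outside and $1-f_-(t)$ on the inside, where
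\[
f_+(t)=\frac{(L-t)^2}{6\zeta}\Big(1+\frac{2y}{1+ht}\Big)\ \ (t<L),\qquad
f_-(t)=\frac{(\ell-t)^2}{6}\Big(1+\frac{2x}{1-ht}\Big)\ \ (t<\ell),
\]
and both functions are extended by zero. Their values and slopes at $t=0$ give
\begin{equation}\label{values}
p=\frac{L^2(2y+1)}{6\zeta},\quad 1-p=\frac{\ell^2(2x+1)}6,\quad
w=\frac{L(y^2+y+1)}{3\zeta}=\frac{\ell(x^2+x+1)}3 .
\end{equation}
In particular $q=3hw$. For $\zeta=1$ we use the flat profile $h=0$, $L=\ell=x=y=w=1$, $p=\frac12$, $\sigma=\frac23$, for which the same formulas hold.

Finally, let
\[
s=\frac1\zeta\int_0^Lf_+(t)(1+ht)^2dt .
\]
For a swollen micelle with $U$ and $O$ fixed, $\partial_\zeta N=\zeta^{-2}\int_V\phi$, which equals $sP/\zeta$ for the reference micelle. Since the minimizer $q(\zeta)$ is unique, $Q_*$ is differentiable with $Q_*'=\partial_\zeta Q$. Hence $\sigma'=-\sigma\,\partial_\zeta N/(2N)$, that is,
\begin{equation}\label{sigma prime}
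\sigma'(\zeta)=-s/\zeta\qquad(1<\zeta\le\zeta_*).
\end{equation}

\subsection{The double obstacle energy}

Let $\T_\Lambda=\R^3/\Lambda\mathbb Z^3$. For measurable $\Omega\subset\T_\Lambda$, define
\begin{equation}\label{K}
K(\Omega)=\min_{\substack{\phi\in H^1(\T_\Lambda)\\0\le\phi\le1}}\Big(\frac12D+S_-+S_+\Big),
\end{equation}
where
\[
D=\int_{\T_\Lambda}|\nabla\phi|^2,\qquad S_-=\int_\Omega(1-\phi),\qquad S_+=\frac1\zeta\int_{\Omega^c}\phi .
\]
Two minimizers differ by a constant, so the minimizers form a segment, possibly a point. By the standard theory of obstacle problems \cite[Chapter 1]{Fr}, each of them belongs to $W^{2,r}$ for all $r<\infty$ and solves
\begin{equation}\label{PDE}
-\Delta\phi=\bm1_{\Omega\cap\{\phi<1\}}-\frac1\zeta\bm1_{\Omega^c\cap\{\phi>0\}} .
\end{equation}
Write $A=|\Omega\cap\{\phi<1\}|$. Testing \eqref{PDE} with $\phi$ gives
\begin{equation}\label{A}
A=D+S_-+S_+,\qquad K(\Omega)=A-\tfrac12D .
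\end{equation}

For a $C^2$ boundary $\Sigma=\partial\Omega$, let $\nu$ be the outer normal and let $H=(k_1+k_2)/2$ be the mean of the principal curvatures, positive for a ball. For $\xi\in\Sigma$, let $\tau_\pm(\xi)$ be the largest $t$ such that $\operatorname{dist}(\xi\pm t\nu,\Sigma)=t$.

\begin{proposition}\label{key}
For all $\zeta\in[1,\zeta_*]$, $\Lambda>0$ and $\Omega\subset\T_\Lambda$,
\[
K(\Omega)\le\sigma(\zeta)\Per\Omega .
\]
If equality holds and $\Per\Omega>0$, then $\Sigma$ is of class $C^2$, $H\equiv h$, and $\tau_+\ge L$ almost everywhere on $\Sigma$.
\end{proposition}

We prove this in Section \ref{sec proof}.

\subsection{Return to the original problem}

\begin{proof}[Proof of Theorem \ref{thm oil}]
Take an admissible triple, dilated so that $|U|=3N$, and let $\Omega=U\cup O$.

\textbf{Step 1:} We prove \eqref{linear}. Choose a ball $B$ containing $U$, $V$ and $\partial\Omega$, and place it in a large torus $\T_\Lambda$ whose remaining part is filled with the unbounded solvent. Let $\phi$ be a minimizer in \eqref{K}.

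Suppose that a ball of radius $r$ about $\xi$ lies in $\Omega^c$ and that $\phi(\xi)>0$. The function $\phi-|\cdot-\xi|^2/(6\zeta)$ is harmonic in the part of this ball where $\phi>0$, so the maximum principle gives $r^2<6\zeta$. The same argument applies to $1-\phi$ in $\Omega$. Hence $\phi$ is constant at distance more than $\sqrt{6\zeta}$ from $B$, and we may regard it as a function on $\R^3$ which is constant near infinity. Since the total charge is zero, completing the square gives
\begin{equation}\label{duality}
N(U,V)\ge\int_U\phi-\frac1\zeta\int_V\phi-\frac12D\ge|U|-K(\Omega).
\end{equation}
Now Proposition \ref{key} yields \eqref{linear}.

\textbf{Step 2:} Assume equality in \eqref{linear}. Then $\Sigma$ is a compact embedded surface in $\R^3$ with $H\equiv h$. For $\zeta=1$ this is impossible, as $h=0$. For $\zeta>1$, Alexandrov's theorem shows that each component of $\Sigma$ is a sphere of radius $R=1/h$ with $\Omega$ on its inner side. Thus $\Omega$ is a finite disjoint union of such balls. Since $\tau_+\ge L$, the concentric balls of radius $R+L$ do not overlap. The sum of the corresponding reference potentials solves \eqref{PDE}, so it minimizes \eqref{K} and has the same gradient as $\phi$. Equality in the first inequality of \eqref{duality} means that $-\Delta\phi=\bm1_U-\bm1_V/\zeta$. This identifies $U$, $V$ and $O=\Omega\setminus U$.
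\end{proof}

\section{Proof of the sharp inequality}\label{sec proof}

\subsection{Optimality conditions}

Consider
\[
\mathcal G(\Omega,\Lambda,\zeta)=\Lambda^{-5}\big(K(\Omega)-\sigma(\zeta)\Per\Omega\big),\qquad \Omega\subset\T_\Lambda,\quad\Lambda>0,\quad 1\le\zeta\le\zeta_* .
\]
The exponent $5$ is chosen so that the second relation in \eqref{conditions} below holds whatever the value of the maximum.

\begin{proposition}\label{optimality}
If $\sup\mathcal G>0$, then the supremum is attained. At any maximizer of $\mathcal G$ with $P=\Per\Omega>0$, the boundary $\Sigma$ is of class $C^2$, and some minimizer $\phi$ in \eqref{K} satisfies
\begin{equation}\label{conditions}
\phi=p-\alpha(H-h)\ \text{ on }\Sigma,\qquad A=wP,\qquad S_+\le sP\ \text{ if }\zeta>1 .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1:} Existence. The competitors $\phi=0$ and $\phi=1$ and the isoperimetric inequality on the torus give $K\le\min\{|\Omega|,|\Omega^c|\}\le C\Lambda P$. So $\mathcal G\le0$ for small $\Lambda$, uniformly in $\zeta$. Also $\mathcal G\le\Lambda^{-2}$. If $\sup\mathcal G>0$, then along a maximizing sequence $\Lambda$ stays in a compact subset of $(0,\infty)$ and $\sigma P\le\Lambda^3$. After rescaling to the unit torus, $K$ is continuous in $(\Lambda,\zeta)$ uniformly in $\Omega$. Moreover
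\begin{equation}\label{lip}
|K(\Omega)-K(\Omega')|\le|\Omega\triangle\Omega'| .
\end{equation}
Compactness in $BV$ and lower semicontinuity of the perimeter give a maximizer.

\textbf{Step 2:} First variations. By \eqref{lip}, a maximizer satisfies $\sigma\Per\Omega\le\sigma\Per\Omega'+|\Omega\triangle\Omega'|$ for every $\Omega'$. In dimension three this implies that $\Sigma$ is a $C^1$ surface with H\"older continuous normal \cite[Theorems 21.8 and 28.1]{Ma}.

For small $t>0$, move $\Omega$ by the flow of a smooth vector field $X$, dilate the set and the torus by $1+at$, and replace $\zeta$ by $\zeta-bt$. Here $a\in\R$ and $b\ge0$, with $b=0$ if $\zeta=1$. Let $\mathcal G_t[\phi]$ be the resulting value of $\mathcal G$ when the minimum in \eqref{K} is replaced by the value at the dilation of a given function $\phi$. By \eqref{sigma prime}, the derivative of $\Lambda^5\mathcal G_t[\phi]$ at $t=0$ is
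\[
\mathcal L_\phi(X,a,b)=\int_\Sigma\big((1-\beta\phi)X\cdot\nu-\sigma\operatorname{div}_\Sigma X\big)
+a\big(3\sigma P-2(D+S_-+S_+)\big)+\frac b\zeta(S_+-sP).
\]
The difference quotients converge uniformly for $\phi$ in bounded subsets of $C^1$. Let $\phi_t$ minimize $\mathcal G_t[\cdot]$ subject to $0\le\phi_t\le1$. Maximality gives $\mathcal G_t[\phi_t]\le\min\mathcal G_0\le\mathcal G_0[\phi_t]$. By \eqref{PDE}, along a sequence $t\to0$ the functions $\phi_t$ converge in $C^1$ to a minimizer $\phi$ in \eqref{K}. It satisfies $\mathcal L_\phi(X,a,b)\le0$.

\textbf{Step 3:} One minimizer works for all variations. Let $\phi^0,\phi^1$ be the endpoints of the segment of minimizers. On this segment $\mathcal L_\phi$ is affine in $\phi$. By Step 2, the pairs $(\mathcal L_{\phi^0},\mathcal L_{\phi^1})(X,a,b)$ form a convex cone in $\R^2$ that misses the open positive quadrant. A separating line gives a convex combination $\phi$ of $\phi^0$ and $\phi^1$ with $\mathcal L_\phi\le0$ for all allowed $(X,a,b)$.

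Varying $X$ shows that $2\sigma H=1-\beta\phi$ weakly. Since $\phi\in C^1$, elliptic regularity gives $\Sigma\in C^2$, and \eqref{EL0} gives the first relation in \eqref{conditions}. Varying $a$ and using \eqref{A} gives the second. Varying $b$ gives the third.
\end{proof}

\subsection{Estimates along normal rays}

We will test \eqref{PDE} with functions of the distance to $\Sigma$. Inside $\Omega$ we use $f_-$. Outside we use
\begin{equation}\label{psi}
\psi_+=(1-\mu)f_++(1+\mu)\,p\,\eta,\qquad \eta(t)=\frac{\max\{L-t,0\}}{L(1+ht)},
\end{equation}
with a parameter $\mu\in[0,1)$ to be chosen. Note that $\psi_+(0)=2p$, and that $\eta$ is the radial harmonic function in the reference head layer. The first lemma bounds the contribution of one ray.

\begin{lemma}\label{ray}
Let $L,b>0$ and $\mu\in[0,1)$. Let $\psi$ be Lipschitz, positive on $[0,L)$ and zero on $[L,\infty)$. Let $J=(1+k_1t)(1+k_2t)$ have positive factors on $[0,\tau)$, and assume that $H=(k_1+k_2)/2$ satisfies $1+HL>0$. Put
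\[
F[\varphi]=\psi'\varphi'-\tfrac12\varphi'^2+b(\psi-\mu\varphi).
\]
If $\varphi\ge0$ is Lipschitz on $[0,\tau]$ and $\delta=\psi(0)-\varphi(0)\ge0$, then
\[
\int_0^\tau F[\varphi]\,J\,dt\le\mathcal C:=\max\Big\{\int_0^LF[\tilde\varphi](1+Ht)^2dt:\ \tilde\varphi(0)=\psi(0)-\delta,\ \tilde\varphi(L)=0\Big\},
\]
with strict inequality if $\tau<L$. The maximum, taken over $H^1(0,L)$ with no sign constraint, is
\begin{equation}\label{C}
\mathcal C=\int_0^L\Big(\frac{\psi'^2}2+b(1-\mu)\psi\Big)(1+Ht)^2dt-\frac{\delta^2}2\Big(\frac1L+H\Big)+b\mu\delta\,a_1+\frac{b^2\mu^2}2a_2,
\end{equation}
where
\[
a_1=\frac L2+\frac{HL^2}6,\qquad a_2=\frac{L^3}{12}+\frac{HL^4}{12}+\frac{H^2L^5}{45}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} The quotient
\[
\frac{J}{(1+Ht)^2}=1-\Big(\frac{(k_1-k_2)t}{2(1+Ht)}\Big)^2
\]
starts at $1$ and is positive and nonincreasing on $[0,\tau)$. Hence $\int_0^\tau FJ$ is an average of the integrals $\int_0^{\tau'}F(1+Ht)^2$ with $\tau'\le\tau$, and it suffices to bound these. With $v=\varphi-\psi$ we have
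\begin{equation}\label{F}
F=\tfrac12\psi'^2+b(1-\mu)\psi-\tfrac12v'^2-b\mu v .
\end{equation}
Replacing $\varphi$ by $\min\{\varphi,\psi\}$ therefore does not decrease $F$. It keeps $\varphi(0)$, and makes $\varphi$ and $F$ vanish beyond $L$. This settles $\tau'\ge L$. If $\tau'<L$, continue $\varphi$ on $[\tau',L]$ by $c\psi$, where $c=\varphi(\tau')/\psi(\tau')\in[0,1]$. On that interval $F\ge b(1-\mu)\psi>0$, so the integral strictly increases.

\textbf{Step 2:} To compute the maximum, put $u=(1+Ht)v$, so that $u(0)=-\delta$ and $u(L)=0$. Then
\[
\int_0^L\Big(\frac{v'^2}2+b\mu v\Big)(1+Ht)^2dt=\frac{H\delta^2}2+\int_0^L\Big(\frac{u'^2}2+b\mu(1+Ht)u\Big)dt .
\]
The last integral is least when $u''=b\mu(1+Ht)$, and then equals $\delta^2/(2L)-b\mu\delta a_1-b^2\mu^2a_2/2$. Together with \eqref{F}, this gives \eqref{C}.
\end{proof}

Write $\eps=H-h$. Let $\mathcal C_+(H)$ denote the right-hand side of \eqref{C} for $\psi=\psi_+$, $b=1/\zeta$ and $\delta=p+\alpha\eps$, and define
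\begin{equation}\label{Pi}
\Pi(H)=\mathcal C_+(H)+\int_0^\ell\Big(\frac{f_-'^2}2+f_-\Big)(1-Ht)^2dt+\frac{\alpha^2}2\eps^3 .
\end{equation}
The cubic terms cancel, so $\Pi$ is a quadratic polynomial. The next lemma concerns only the reference profile, and is proved in Appendix \ref{app B}.

\begin{lemma}\label{polynomial}
Let $1\le\zeta\le\zeta_*$. Then $p\ge\frac12$, and there is $\mu\in[0,1)$, equal to $0$ when $\zeta=1$, such that
\[
\Pi(H)=\sigma+pw-\mu s-\Gamma(H-h)^2\qquad\text{with}\quad\Gamma\ge\frac{p^2L}{30\,y}>0 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{key}]
Consider a maximizer of $\mathcal G$ with $P>0$. Take $\phi$ from Proposition \ref{optimality} and $\mu$ from Lemma \ref{polynomial}, and let $d=\operatorname{dist}(\cdot,\Sigma)$.

\textbf{Step 1:} Reduction to rays. By \eqref{PDE}, we have $-\int_\Sigma\partial_\nu\phi=A$, $\Delta\phi\le1/\zeta$ and $\Delta(1-\phi)\le1$. Integration by parts on each side of $\Sigma$ gives
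\begin{align*}
2pA&\le\int_{\Omega^c}\Big(\nabla\phi\cdot\nabla\psi_+(d)+\frac{\psi_+(d)}\zeta\Big),\\
(1-p)A&\le\int_\Omega\Big(\nabla(1-\phi)\cdot\nabla f_-(d)+f_-(d)\Big).
\end{align*}
We add these and subtract $\frac12D+\mu S_+$. By \eqref{A}, the left-hand side becomes $K+pA-\mu S_+$.

Up to a null set, the maps $(\xi,t)\mapsto\xi\pm t\nu$, $0<t<\tau_\pm(\xi)$, parametrize $\Omega^c$ and $\Omega$. Their Jacobians are $J_\pm=(1\pm k_1t)(1\pm k_2t)$, with positive factors. Set $\varphi_+(t)=\phi(\xi+t\nu)$ and $\varphi_-(t)=1-\phi(\xi-t\nu)$, which are both nonnegative. Since $|\nabla\phi|\ge|\varphi_\pm'|$, we obtain
\begin{equation}\label{sum}
K+pA-\mu S_+\le\int_\Sigma\Big(\int_0^{\tau_+}F_+[\varphi_+]J_+\,dt+\int_0^{\tau_-}F_-[\varphi_-]J_-\,dt\Big).
\end{equation}
Here $F_+$ and $F_-$ are the integrands of Lemma \ref{ray} with $(\psi,b,\mu)$ equal to $(\psi_+,1/\zeta,\mu)$ and $(f_-,1,0)$, respectively.

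\textbf{Step 2:} Outer rays. By \eqref{conditions}, $\psi_+(0)-\varphi_+(0)=p+\alpha\eps$. This is nonnegative because $\phi\le1\le2p$. Next, $2\sigma H=1-\beta\phi\ge-1/\zeta$, and $L\le\zeta w=\frac32\zeta\sigma$ by \eqref{values}. Hence $HL\ge-\frac34$. Lemma \ref{ray} shows that the outer integral is at most $\mathcal C_+(H)$, and strictly less if $\tau_+<L$.

\textbf{Step 3:} Inner rays. We claim that the inner integral is at most $\Pi(H)-\mathcal C_+(H)$. If $\eps\ge0$, this follows from $F_-\le\frac12f_-'^2+f_-$ and $J_-\le(1-Ht)^2$. If $\eps<0$, then $f_-(0)-\varphi_-(0)=-\alpha\eps>0$ and $1/\ell-H\ge h-H>0$. So Lemma \ref{ray} applies with $\ell$ and $-H$ in place of $L$ and $H$. The claim follows because
\[
-\frac{\alpha^2\eps^2}{2}\Big(\frac1\ell-H\Big)\le\frac{\alpha^2\eps^3}2 .
\]

\textbf{Step 4:} Conclusion. By Steps 2 and 3, the right-hand side of \eqref{sum} is at most $\int_\Sigma\Pi(H)$. Lemma \ref{polynomial} turns this into
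\[
K-\sigma P+\Gamma\int_\Sigma(H-h)^2\le p\,(wP-A)+\mu\,(S_+-sP).
\]
The right-hand side is nonpositive by \eqref{conditions}, since $\mu=0$ when $\zeta=1$. If $\sup\mathcal G$ were positive, there would be a maximizer with $K>\sigma P>0$, a contradiction. So $\mathcal G\le0$. A set with $K=\sigma P>0$ is then itself a maximizer, and all the inequalities above are equalities for it. This forces $H\equiv h$ and $\tau_+\ge L$ almost everywhere.
\end{proof}

\section{Monotonicity in the head-to-tail ratio}\label{sec mono}

In this section $O=\varnothing$. For a bounded measurable set $U$ with $|U|>0$, let $N_\zeta(U)$ be the infimum of $N(U,V)$ over bounded $V$ disjoint from $U$ with $|V|=\zeta|U|$. We recall its description by an obstacle problem (see \cite{BKR} and \cite[Chapter 1]{Fr}). For $0<\theta<1$, the problem
\begin{equation}\label{n}
n(\theta)=\max_{u\ge0}\int_{\R^3}\Big((\bm1_U-\theta)u-\frac12|\nabla u|^2\Big)
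\end{equation}
has a unique maximizer $u_\theta$. It is compactly supported, belongs to $W^{2,r}$ for all $r<\infty$, and is nonincreasing in $\theta$. The open set $\omega_\theta=\{u_\theta>0\}$ contains $U$ up to a null set, and
\begin{equation}\label{balayage}
-\Delta u_\theta=\bm1_U-\theta\bm1_{\omega_\theta},\qquad|\omega_\theta|=|U|/\theta .
\end{equation}
Take $\theta=1/(1+\zeta)$ and use $u_\theta/(1-\theta)$ in the first inequality of \eqref{duality}. This shows that $N_\zeta(U)=n(\theta)/(1-\theta)^2$, and that $V=\omega_\theta\setminus U$ is the only optimal choice.

\begin{proposition}\label{monotone}
For every such $U$ and any ball $B$, the quotient $N_\zeta(U)/N_\zeta(B)$ is nondecreasing in $\zeta\in(0,\infty)$.
\end{proposition}

\begin{proof}
Let $v_\theta\in H_0^1(\omega_\theta)$ solve $-\Delta v_\theta=1$, and let $T(\theta)=\int v_\theta=\int|\nabla v_\theta|^2$ be the torsional rigidity of $\omega_\theta$. It is positive and nonincreasing. For $\theta<\theta'$, the function $u=u_\theta-u_{\theta'}$ is nonnegative, vanishes outside $\omega_\theta$, and satisfies
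\begin{equation}\label{difference}
\Delta u=\theta'\bm1_{\omega_\theta\setminus\omega_{\theta'}}-(\theta'-\theta)\bm1_{\omega_\theta}.
\end{equation}

\textbf{Step 1:} We express $n$ through $T$. By \eqref{difference} and the maximum principle,
\[
(\theta'-\theta)v_{\theta'}\le u\le(\theta'-\theta)v_\theta .
\]
Thus $\int u_\theta$ is locally Lipschitz, with derivative $-T$ almost everywhere. Also $n'=-\int u_\theta$ by \eqref{n}. Both $n$ and $n'$ tend to $0$ as $\theta\to1$, because $u_\theta\le(1-\theta)v_\theta$. Therefore
\begin{equation}\label{nT}
n(\theta)=\int_\theta^1(t-\theta)\,T(t)\,dt .
\end{equation}

\textbf{Step 2:} We show that $\theta^{5/3}T(\theta)$ is nonincreasing. In $\omega_\theta$, the function $\Psi=|\nabla v_\theta|^2+\frac23v_\theta$ satisfies
\[
\Delta\Psi=2|\nabla^2v_\theta|^2-\tfrac23\ge0,\qquad\int_{\omega_\theta}\Psi=\tfrac53T(\theta).
\]
We claim that $\int_{\omega_\theta}\Psi\Delta u\ge0$. Let $d$ be the distance to $\R^3\setminus\omega_\theta$. Since $u\ge0$ has a bounded Laplacian and vanishes where $d=0$, Harnack's inequality and the interior gradient estimate give $u\le Cd^2$ and $|\nabla u|\le Cd$. Choose smooth cutoffs $0\le\chi_\delta\le1$, supported in $\omega_\theta$ and equal to $1$ where $d>\delta$, with $|\nabla^j\chi_\delta|\le C\delta^{-j}$ for $j=1,2$. Then
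\[
0\le\int\Psi\,\Delta(\chi_\delta u)\le\int_{\omega_\theta}\Psi\Delta u+C\int_{\{0<d\le\delta\}}\Psi ,
\]
and the claim follows as $\delta\to0$. By \eqref{difference}, it says that
\begin{equation}\label{mean value}
\theta'\int_{\omega_\theta\setminus\omega_{\theta'}}\Psi\ge\frac53(\theta'-\theta)\,T(\theta).
\end{equation}

On $\omega_\theta\setminus\omega_{\theta'}$, both $v_{\theta'}$ and its gradient vanish almost everywhere. Moreover $\int|\nabla(v_\theta-v_{\theta'})|^2=T(\theta)-T(\theta')$. By the H\"older and Sobolev inequalities and \eqref{balayage}, the integral in \eqref{mean value} is therefore at most
\[
T(\theta)-T(\theta')+C(\theta'-\theta)^{5/6}\big(T(\theta)-T(\theta')\big)^{1/2},
\]
with $C$ independent of $\theta'$. Letting $\theta'\downarrow\theta$ gives $-\theta T'\ge\frac53T$ wherever $T$ is differentiable. Since $\log T$ is nonincreasing, the singular part of its derivative is nonpositive, and the assertion of this step follows.

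\textbf{Step 3:} For a ball, each $\omega_\theta$ is a ball and $\theta^{5/3}T(\theta)$ is constant. So by \eqref{nT}, up to a constant factor, $N_\zeta(U)/N_\zeta(B)$ is the mean of $t^{5/3}T(t)$ for the probability density proportional to $(t-\theta)t^{-5/3}$ on $(\theta,1)$. Passing from $\theta$ to $\theta'>\theta$ multiplies this density by a constant times $\max\{t-\theta',0\}/(t-\theta)$, which is nondecreasing in $t$. By Chebyshev's integral inequality, the mean of a nonincreasing function does not increase. The quotient is thus nonincreasing in $\theta=1/(1+\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm dry}]
For $\zeta\ge\zeta_*$, Proposition \ref{radial} gives $Q_*(\zeta)=Q(\zeta,1)=2N_\zeta(B)(\Per B)^2/|B|^3$. Evaluating \eqref{Q} at $q=1$ gives the stated formula for $c_*$. By Proposition \ref{monotone} and Theorem \ref{thm oil} at $\zeta_*$,
\[
\frac{2N(U,V)}{Q_*(\zeta)}\ge\frac{2N_\zeta(U)}{Q_*(\zeta)}\ge\frac{2N_{\zeta_*}(U)}{Q_*(\zeta_*)}\ge\frac{|U|^3}{(\Per U)^2}.
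\]
If equality holds throughout, Theorem \ref{thm oil} shows that $U$ is a finite disjoint union of equal balls $B_i$, and then $N_\zeta(U)=\sum_iN_\zeta(B_i)$. Let $u_i$ be the maximizer in \eqref{n} for $B_i$. The competitor $\max_iu_i$ would give $N_\zeta(U)>\sum_iN_\zeta(B_i)$ if two of the balls $\{u_i>0\}$ overlapped. So they are disjoint, and the unique optimal $V$ is the union of the corresponding shells. The radius is fixed by \eqref{amgm}.
\end{proof}

\begin{remark}\ 
\begin{enumerate}
\item The same argument shows that the values of $\zeta$ for which spherical micelles minimize $E/m$ without oil form a half-line. Once they are optimal, no other phase can displace them at a larger $\zeta$. The conjecture of \cite{DSX} for all $\zeta\ge\zeta_2$ is thereby reduced to the single value $\zeta_2$.
\item Dropping the term $-\theta u$ in \eqref{n} and letting $\zeta\to\infty$, we obtain $\|\bm1_U\|_{\dot H^{-1}}^2(\Per U)^2\ge\frac{18}5|U|^3$. This recovers, by a different method, the minimal binding energy of the liquid drop model found in \cite[Corollary 1.2]{CG}.
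\end{enumerate}
\end{remark}

\section{Discussion}\label{sec disc}

Oil changes the phase diagram of \cite{DSX} considerably. Without it, the tails must fill the interior of an aggregate, and this restricts the curvature that a layer of given thickness can take. Oil removes the restriction. The bilayer and cylinder regimes then give way to a single branch of spheres, whose curvature passes through zero at $\zeta=1$. Whenever $1<\zeta<\zeta_*$, an optimal configuration must contain oil.

Our results leave three questions open. First, for $\zeta>\zeta_*$ we have proved \eqref{main} only when $O=\varnothing$. Oil does not help the radial candidates there, and we expect that it does not help any configuration, but Proposition \ref{monotone} does not cover this. Second, we have not determined the ground state when the supply of oil is less than the optimal droplets require. The conjecture of \cite{DSX} for $\zeta<\zeta_*$ is the extreme case. Third, when oil is in excess, one can ask for the cost per unit area of the surface of the rejected oil. A flat layer of amphiphiles lowers it from $1$ to $1-\sqrt{3Q_*(\zeta)/(1+\zeta)}$, which is asymptotic to $\frac5{56}(\zeta-1)^2$ near $\zeta=1$. We do not know whether the flat layer is the best choice.

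\appendix

\section{Calculations for swollen micelles}\label{app A}

In this appendix we prove Proposition \ref{radial} and the following bounds on the reference profile of Section \ref{sec profile}. In both appendices we abbreviate
\[
z=\frac Ly,\qquad e=\frac1{2y+1},\qquad\text{so that}\qquad\frac1L+h=\frac1z,\qquad\frac{L^2}{6\zeta}=ep .
\]

\begin{lemma}\label{bounds}
For $1\le\zeta\le\zeta_*$,
\[
p\ge\tfrac12,\qquad\ell\le\tfrac53z,\qquad h\alpha\le\tfrac45p,\qquad\alpha\ge(1+e)pz .
\]
The last inequality is an equality for $\zeta=1$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{radial}]
Take $R=1$. Parametrize the tail layer by $r^3=1-qt$ and the head layer by $r^3=1+\zeta qt$, with $0\le t\le1$. In both layers the charge enclosed by the sphere of radius $r$ is $\frac{4\pi}3q(1-t)$. By Gauss's law, $2N$ is the integral in $r$ of the square of this charge divided by $4\pi r^2$. Hence $2N=\frac{4\pi}{27}q^3Q(\zeta,q)$, which is (i).

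The function $Q(\zeta,\cdot)$ is strictly convex and $C^1$ on $[0,1]$, and $\partial_qQ(\zeta,0)=(1-\zeta^2)/9$. For $r\ge0$, $r\neq1$, and $a=1-r^3$, the substitution $\rho^3=1-at$ gives
\[
a^2\int_0^1\frac{t(1-t)^2}{(1-at)^{7/3}}dt=\frac{9}{20}\cdot\frac{2-15r^2+20r^3-12r^5+5r^6}{(1-r^3)^2}=\frac9{20}\big(2-3\Theta(r)\big).
\]
Applying this with $a=q$ and $a=-\zeta q$, we obtain
\[
q^2\,\partial_qQ=\tfrac95\big(\Theta(y)-\Theta(x)\big).
\]
At $q=1$ we have $x=0$ and $y^3=1+\zeta$. So $\partial_qQ(\zeta,1)\le0$ exactly when $y\ge1+\sqrt6$, that is, when $\zeta\ge(1+\sqrt6)^3-1=\zeta_*$, with equality only at $\zeta_*$. This proves (ii), and shows that $\partial_qQ=0$ and $\Theta(x)=\Theta(y)$ in (iii).

Now write
\[
\Theta(r)=\frac{6-(r-1)^2}{(r+1+1/r)^2}.
\]
This shows that $\Theta$ is nonnegative and increasing on $[0,1]$. Hence $\Theta(y)\ge0$ and $y\le1+\sqrt6$. It also shows that $\Theta(1/y)\ge\Theta(y)=\Theta(x)$, whence $1/y\ge x$.
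\end{proof}

\begin{proof}[Proof of Lemma \ref{bounds}]
For $\zeta=1$ the statements are immediate, so let $\zeta>1$.

\textbf{Step 1:} Let $\Phi(r)=|r-1|(2r+1)/(r^2+r+1)$. By \eqref{values}, $2hp/w=\Phi(y)$ and $2h(1-p)/w=\Phi(x)$. Expanding both sides verifies that
\[
2-3\Theta(r)=\Phi(r)^2\Big(2-\frac{3r^2}{(2r+1)^2}\Big).
\]
The last factor is positive and decreasing. Since $\Theta(x)=\Theta(y)$ and $x<y$, we get $\Phi(x)\le\Phi(y)$, that is, $p\ge\frac12$. Using \eqref{values} again,
\[
\ell\le\frac{(2x+1)\,\ell}{x^2+x+1}=\frac{2(1-p)}w\le\frac{2p}w=\frac{y(2y+1)\,z}{y^2+y+1}\le\frac53z .
\]
The last inequality is equivalent to $y^2-2y-5\le0$, which holds by \eqref{curve}.

\textbf{Step 2:} Since $2\sigma h=\frac49q$, equation \eqref{EL0} gives
\[
\frac{h\alpha}p=\frac{4q}{9-4q}\le\frac45 .
\]
Also $(1+e)hz=2(y^2-1)/(2y^2+y)$. With $q=1-x^3$, the inequality $\alpha\ge(1+e)pz$ becomes
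\[
5+2y-y^2\ge2x^3(4y^2+y-2).
\]
After division by $(y+1+1/y)^2$, this reads
\[
\Theta(y)\ge2x^3G(1/y),\qquad\text{where}\quad G(r)=\frac{4+r-2r^2}{(r^2+r+1)^2}.
\]
The function $G$ decreases on $[0,1]$. By \eqref{curve}, it is therefore enough to show that $\Theta(x)\ge2x^3G(x)$. Indeed,
\[
\Theta(x)-2x^3G(x)=\frac{x^2(1-x)^2(5+4x)}{(x^2+x+1)^2}\ge0 .\qedhere
\]
\end{proof}

\section{Calculation of the quadratic polynomial}\label{app B}

\begin{proof}[Proof of Lemma \ref{polynomial}]
The bound $p\ge\frac12$ is part of Lemma \ref{bounds}. We examine the three coefficients of $\Pi$ in turn.

\textbf{Step 1:} Two identities for the reference profile. For $-\ell<t<L$, define
\[
g(t)=\tfrac12f'(t)^2+b(t)f(t),\qquad\tilde g(t)=\tfrac12f'(t)^2-b(t)f(t),
\]
where $(f,b)=(f_+(t),1/\zeta)$ for $t>0$ and $(f,b)=(f_-(-t),1)$ for $t<0$. We claim that
\begin{equation}\label{moments}
\int_{-\ell}^Lg\,(1+ht)^2dt=\sigma,\qquad\int_{-\ell}^Lg\,t\,(1+ht)\,dt=0 .
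\end{equation}
For $h=0$ this is clear from $g=(1-|t|)^2$. Let $h>0$. On each side of $0$ we have $((1+ht)^2f')'=b(1+ht)^2$. Multiplying by $f$ and integrating gives $\int(f'^2+bf)(1+ht)^2=w$. Since $\int f'^2(1+ht)^2=2N/P=\sigma$, the first identity follows. The same equation yields $((1+ht)^2\tilde g)'=-2h(1+ht)g$ on each side. Hence, by \eqref{EL0},
\[
2h\int_{-\ell}^Lg\,(1+ht)\,dt=\tilde g(0+)-\tilde g(0-)=1-\beta p=2\sigma h .
\]
Dividing by $2h$ and subtracting from the first identity gives the second.

\textbf{Step 2:} The constant and linear terms. For $H$ near $h$, let $\varphi_H$ solve
\[
\big((1+Ht)^2\varphi_H'\big)'=(1+Ht)^2/\zeta,\qquad\varphi_H(0)=p-\alpha\eps,\qquad\varphi_H(L)=0 .
\]
Then $\varphi_h=f_+$. The equation can be written as $((1+Ht)\varphi_H)''=(1+Ht)/\zeta$. With $a_1,a_2$ from Lemma \ref{ray}, we find
\begin{align*}
\mathcal B(H)&:=-\varphi_H'(0)=(p-\alpha\eps)\Big(\frac1L+H\Big)+\frac{a_1}\zeta,\\
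\mathcal S(H)&:=\frac1\zeta\int_0^L\varphi_H(1+Ht)^2dt=\frac{(p-\alpha\eps)a_1}\zeta-\frac{a_2}{\zeta^2}.
\end{align*}
In particular $\mathcal B(h)=w$ and $\mathcal S(h)=s$.

By \eqref{psi}, $((1+ht)^2(f_+-\psi_+)')'=\mu(1+ht)^2/\zeta$. So at $H=h$ the maximum defining $\mathcal C_+$ is attained by $f_+$. The smooth function $\mathcal C_+(H)-\int_0^LF_+[\varphi_H](1+Ht)^2dt$ is nonnegative and vanishes at $h$, and is therefore $O(\eps^2)$. Write $\psi_+=f_++\chi$, where $\chi(0)=p$ and $\chi(L)=0$. Integrating the term $\chi'\varphi_H'$ by parts gives
\[
\int_0^LF_+[\varphi_H](1+Ht)^2dt=\int_0^L\Big(g-\frac12(\varphi_H'-f_+')^2\Big)(1+Ht)^2dt+p\mathcal B(H)-\mu\mathcal S(H).
\]
Inserting this in \eqref{Pi} and using \eqref{moments}, we arrive at
\[
\Pi(H)=\sigma+p\mathcal B(H)-\mu\mathcal S(H)+O(\eps^2).
\]
Thus $\Pi(h)=\sigma+pw-\mu s$ and $\Pi'(h)=p\mathcal B'(h)-\mu\mathcal S'(h)$.

\textbf{Step 3:} Choice of $\mu$. Differentiation gives
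\[
\mathcal B'(h)=(1+e)p-\frac\alpha z,\qquad\mathcal S'(h)=-\frac{\alpha ep(y+2)}L+\frac25e^2p^2(y-1).
\]
By Lemma \ref{bounds}, $\mathcal B'(h)\le0$, with equality for $\zeta=1$. Using $y-e(y+2)=(1+e)hL$, then $h\alpha\le\frac45p$ and $e(y-1)\le\frac12$, we get
\[
p\mathcal B'(h)-\mathcal S'(h)=p^2\Big((1+e)\Big(1-\frac{h\alpha}p\Big)-\frac25e^2(y-1)\Big)\ge\frac{p^2}5 .
\]
So $\mathcal S'(h)<p\mathcal B'(h)\le0$. We choose $\mu=p\mathcal B'(h)/\mathcal S'(h)$. It lies in $[0,1)$, vanishes for $\zeta=1$, and makes $\Pi'(h)=0$.

\textbf{Step 4:} The quadratic term. Reading off the coefficient of $\eps^2$ in \eqref{C} and \eqref{Pi},
\begin{equation}\label{Gamma}
\Gamma=\frac{\alpha^2}{2z}+(1-\mu e)p\alpha-\frac25\mu^2e^2p^2L-I_+-I_-,
\end{equation}
where
\[
I_+=\int_0^L\Big(\frac{\psi_+'^2}2+\frac{1-\mu}\zeta\psi_+\Big)t^2dt,\qquad I_-=\int_0^\ell\Big(\frac{f_-'^2}2+f_-\Big)t^2dt .
\]
We use an elementary fact: if $u\ge0$ is convex and $C^1$ on $[0,a]$ with $u(a)=0$, then
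\begin{equation}\label{convex}
\int_0^au'(r)^2r^2dr\le\frac a3u(0)^2 .
\end{equation}
Indeed, $u$ is an average of the functions $u(0)\max\{1-r/a',0\}$ with $a'\le a$. For these the left-hand side equals $a'u(0)^2/3$, and it is a convex functional of $u$.

For $I_+$, use the variable $r=t/(1+ht)\in[0,z]$, so that $\partial_r=(1+ht)^2\partial_t$. In this variable $\eta=1-r/z$ and $\psi_+$ is convex, so $\psi_+\le2p\eta$. Moreover $\int\psi_+'^2t^2dt=\int(\partial_r\psi_+)^2r^2dr$, and
\[
\int_0^L\eta\,t^2dt\le z\int_0^L\frac{(L-t)t}L\,dt=\frac{zL^2}6 .
\]
With \eqref{convex}, we obtain
\[
I_+\le\Big(\frac23+2(1-\mu)e\Big)p^2z .
\]

For $I_-$, note that $f_-$ is convex in $t$ and that $f_-\le(1-p)(1-t/\ell)^{3/2}$. The latter is clear for $h=0$. For $h>0$ it holds because $\sqrt{r-x}\,(1+2x/r)$ increases in $r=1-ht$, its derivative having the sign of $r^2-2xr+4x^2$. Now $\int_0^1(1-t)^{3/2}t^2dt=\frac{16}{315}$, and $\ell^2\le6(1-p)$ by \eqref{values}. So \eqref{convex} and Lemma \ref{bounds} give
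\[
I_-\le\Big(\frac16+\frac{32}{105}\Big)(1-p)^2\ell=\frac{33}{70}(1-p)^2\ell\le\frac{11}{14}p^2z .
\]

Insert these two bounds and $\alpha\ge(1+e)pz$ in \eqref{Gamma}. Since $\mu e(1+e)+2(1-\mu)e\le2e$, we find
\[
\frac\Gamma{p^2z}\ge\frac{(1+e)^2}2+(1+e)-2e-\frac25e^2y-\frac23-\frac{11}{14}=\frac1{21}-\frac{4y-5}{10(2y+1)^2}.
\]
Finally, $(2y+1)^2-7(4y-5)=4(y-3)^2\ge0$. The right-hand side is therefore at least $\frac1{21}-\frac1{70}=\frac1{30}$.
\end{proof}

\end{document}
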